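\documentclass[a4paper,12pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[authoryear,round]{natbib}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\N}{\mathcal{N}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\ds}{\delta_{\mathrm{sym}}}
\renewcommand{\le}{\leqslant}
\renewcommand{\ge}{\geqslant}

\title{Optimal Thresholds for Normal Approximation in \(\chi^2\) Distance for Sums of Independent Standardized Random Vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Consider \(n\) independent random vectors with zero mean and identity covariance matrix, whose \(\chi^2\) distances from the standard normal law have average at most \(\delta\). We show that this forces the \(\chi^2\) distance of the normalized sum to be \(O(1/n)\) if and only if \(\delta<\delta_*=0.9614\ldots\). For symmetric summands the rate is \(O(1/n^2)\) and the exact threshold is \(1.97044\ldots\). The bounds do not depend on the dimension. In dimension one we also give a necessary and sufficient condition for convergence when the average of \(\log(1+\chi^2)\) over the summands is merely bounded.
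\end{abstract}

\section{Introduction}
Let
\[
S_n=\frac{X_1+X_2+\cdots+X_n}{\sqrt n},
\]
where the \(X_j\) are independent random vectors in \(\R^d\). We assume that they are \emph{standardized}, that is, they have zero mean and identity covariance matrix. Write \(\varphi\) for the density of the standard normal law \(\N\) on \(\R^d\). If \(Y\) has density \(p\), put
\[
\chi^2(Y,\N)=\int_{\R^d}\left(\frac{p(x)}{\varphi(x)}-1\right)^2\varphi(x)\,dx,
\qquad \chi(Y,\N)=\sqrt{\chi^2(Y,\N)}.
\]
We ask how close to \(\N\) the summands must be, on average, for \(\chi^2(S_n,\N)\) to be small. Two averages have been used for this purpose:
\[
\delta_n=\frac1n\sum_{j=1}^n\chi^2(X_j,\N),\qquad
\Delta_n=\frac1n\sum_{j=1}^n\chi(X_j,\N).
\]
They satisfy \(\Delta_n^2\le\delta_n\).

For identically distributed real summands, \citet{fomin} obtained the rate \(O(1/n)\) for a special class of densities. \citet{bcg} proved that \(\chi^2(S_n,\N)\to0\) exactly when this distance is finite for some \(n\) and the subgaussian condition
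\begin{equation}\label{subg}
\E e^{tY}<e^{t^2}\qquad(t\in\R,\ t\ne0)
\end{equation}
holds for \(Y=X_1\). They also gave asymptotic expansions and treated every fixed dimension. \citet{dm} obtained rates for certain laws with polynomial \(p/\varphi\) by a Markovian method. Our starting point is the following result, in which the laws of the summands may all be different.

\begin{thm}[\citealp{zach}]\label{thm_z}
Let \(d=1\) and \(n\ge2\). If \(\delta_n\le0.82\), then \(\chi^2(S_n,\N)\le(\delta_n+C\delta_n^2)/(n-1)\). If the summands are symmetric and \(\delta_n\le1.69\), then \(\chi^2(S_n,\N)\le(\delta_n+C\delta_n^2)/(n^2-1)\). Here \(C\) is an absolute constant.
\end{thm}

Zacharovas raised the problem of finding the best constants in place of \(0.82\) and \(1.69\). The strongest result known to us is Theorem 3 of \citet{lll}. For \(d=1\) it gives both rates, with asymptotic expansions, if \(\Delta_n^2\le\delta<15/16=0.9375\), or \(\Delta_n^2\le\delta<16/9=1.77\ldots\) in the symmetric case.

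We solve this problem in all dimensions. Define
\[
\delta_*=\inf\bigl\{\chi^2(Y,\N):\ Y\text{ is real, standardized and violates \eqref{subg}}\bigr\},
\]
and let \(\ds\) be the same infimum taken over symmetric \(Y\). Our main theorem reads as follows.

\begin{thm}\label{thm_main}
Let \(d\ge1\), \(n\ge2\), and let \(X_1,\ldots,X_n\) be independent standardized random vectors in \(\R^d\). If \(\Delta_n^2\le\delta<\delta_*\), then
\[
\chi^2(S_n,\N)\le\frac{\Delta_n^2}{n}+C\,\frac{\Delta_n^4}{n^2}.
\]
If all the \(X_j\) are symmetric and \(\Delta_n^2\le\delta<\ds\), then
\[
\chi^2(S_n,\N)\le\frac{\Delta_n^2}{n^2}+C\,\frac{\Delta_n^4}{n^4}.
\]
In both cases \(C\) depends only on \(\delta\). In particular, it does not depend on \(d\).
\end{thm}

The next theorem evaluates the two thresholds. It also shows that convergence can fail at the thresholds themselves, whichever of the two averages is used.

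\begin{thm}\label{thm_sharp}
We have
\[
0.9614<\delta_*<0.9615,\qquad
\ds=\min_{x>0}\frac{(e^{x/2}-1)^2}{\cosh x-1-x^2/2}=1.97044\ldots
\]
In every dimension there are independent identically distributed standardized vectors with
\[
\chi^2(X_1,\N)=\delta_*\quad\text{and}\quad\liminf_{n\to\infty}\chi^2(S_n,\N)\ge1.
\]
For every \(\delta>\delta_*\) there are such vectors with \(\chi^2(X_1,\N)\le\delta\) for which \(\chi^2(S_n,\N)\) grows exponentially. Both statements hold for symmetric vectors with \(\ds\) in place of \(\delta_*\).
\end{thm}

\citet{zach} showed that a single standardized variable satisfies \eqref{subg} if its \(\chi^2\) distance is below \(0.96116\ldots\), or below \(1.97044\ldots\) in the symmetric case. Thus his second number is exact. His first is slightly too small, because the function that is extremal in his argument takes negative values. Besides having the optimal range, the bounds of Theorem~\ref{thm_main} have second terms smaller than those of Theorem~\ref{thm_z} by factors of order \(n\) and \(n^2\). Our \(C\) comes in part from a compactness argument and is not explicit.

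Above the threshold, the distances of the summands no longer suffice to guarantee convergence. For \(d=1\) the deciding quantity is
\[
T_n=\int_{t^2>4\log n}\bigl(\E e^{tS_n}\bigr)^2e^{-2t^2}\,dt .
\]

\begin{thm}\label{thm_crit}
Let \(n\ge2\), \(M>0\), and let \(X_1,\ldots,X_n\) be independent standardized real random variables with
\begin{equation}\label{renyi}
\frac1n\sum_{j=1}^n\log\bigl(1+\chi^2(X_j,\N)\bigr)\le M.
\end{equation}
Then, with \(C\) depending only on \(M\), we have \((\E S_n^3)^2\le C/n\) and
\[
\frac{T_n}{4}-\frac{C}{n^2}\le\chi^2(S_n,\N)-\frac{(\E S_n^3)^2}{6}\le9e^MT_n+\frac{C}{n^2}.
\]
\end{thm}

Hence, for a triangular array satisfying \eqref{renyi} with a fixed \(M\), the distance \(\chi^2(S_n,\N)\) tends to zero if and only if \(T_n\) does, and it is \(O(1/n)\) if and only if \(T_n\) is. For symmetric summands the same is true of the rate \(O(1/n^2)\).

An integral criterion of this kind was found by \citet[Theorem 1 and Corollary 2]{lll} for summands drawn from a fixed finite family of laws with positive limiting frequencies. Theorem~\ref{thm_crit} needs neither restriction, and it allows individual distances that are exponentially large in \(n\). It does not contain their results, which also cover expansions of all orders, some summands with infinite distance, and conditional independence. Their Example 4 shows that \eqref{renyi} cannot simply be omitted.

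Like \citet{lll}, we write the \(\chi^2\) distance as a norm in the space of entire functions of \citet{bargmann}, and treat a disc of radius of order \(\sqrt n\) separately. In the proof of Theorem~\ref{thm_main}, Hermite coefficients of degree much smaller or much larger than \(n\) are estimated by a majorant in one variable. For degrees comparable with \(n\) the majorant cannot reach \(\delta_*\), because it forgets that densities are nonnegative. The main new step is Proposition~\ref{prop_key}, which bounds these coefficients by pointwise values of Laplace transforms, with an error independent of \(d\). It rests on the transportation inequality of \citet{tal}. The use of such inequalities to bound an exponential integral by a supremum goes back to \citet{maurey} and \citet{bg}; see \citet{augeri} for its role in mean-field approximation. Theorem~\ref{thm_crit} combines exponential tilting with the R\'enyi entropy power inequality of \citet{bc}.

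\section{Proofs}
\subsection{\(\chi^2\) distance and entire functions}
We first fix notation and recall some standard facts. Let \(\mu\) be the measure on \(\CC^d\) with density \(\pi^{-d}e^{-|z|^2}\). For an entire function \(F(z)=\sum_\alpha c_\alpha z^\alpha\) put
\[
\|F\|^2=\int|F|^2\,d\mu=\sum_\alpha\alpha!\,|c_\alpha|^2 .
\]
Let \(F^{[k]}\) be the homogeneous part of \(F\) of degree \(k\). These parts are mutually orthogonal. The Cauchy inequality and the multinomial formula give
\begin{equation}\label{point}
|F^{[k]}(z)|\le\|F^{[k]}\|\frac{|z|^k}{\sqrt{k!}},\qquad |F(z)|\le\|F\|\,e^{|z|^2/2}.
\end{equation}
If \(P\) and \(P'\) are homogeneous polynomials of degrees \(k\) and \(l\), then
\begin{equation}\label{bomb}
\frac{\|PP'\|}{\sqrt{(k+l)!}}\le\frac{\|P\|}{\sqrt{k!}}\cdot\frac{\|P'\|}{\sqrt{l!}}.
\end{equation}
This is the submultiplicativity of Bombieri's norm. It holds because \(\|P\|/\sqrt{k!}\) is the Euclidean norm of the symmetric tensor representing \(P\), and symmetrization of tensors is an orthogonal projection.

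Write \(z\cdot x=\sum_iz_ix_i\), and let \(H_\alpha\) be the Hermite polynomials. If \(\chi^2(Y,\N)<\infty\), then
\[
F_Y(z)=\E e^{z\cdot Y-z\cdot z/2}=\sum_\alpha\frac{\E H_\alpha(Y)}{\alpha!}z^\alpha
\]
is entire, and Parseval's identity becomes
\[
\chi^2(Y,\N)=\|F_Y-1\|^2=\|F_Y\|^2-1.
\]
For \(z=u+iv\) with \(u,v\in\R^d\) we have
\begin{equation}\label{laplace}
|F_Y(z)|e^{-|z|^2/2}=|\E e^{z\cdot Y}|\,e^{-|u|^2}\le e^{-|u|^2}\,\E e^{u\cdot Y}.
\end{equation}
By Jensen's inequality, orthogonal projection onto a subspace does not increase the \(\chi^2\) distance from the standard normal law. In particular,
\begin{equation}\label{crude}
1+\chi^2(S_n,\N)\le\prod_{j=1}^n\bigl(1+\chi^2(X_j,\N)\bigr).
\end{equation}
With \(F_j=F_{X_j}\) and \(g_j=F_j-1\), independence gives
\begin{equation}\label{split}
F_{S_n}(z)=\prod_{j=1}^nF_j(z/\sqrt n)=1+L(z)+Q(z),\qquad L(z)=\sum_{j=1}^ng_j(z/\sqrt n).
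\end{equation}
Here \(Q\) is the sum of all products of two or more of the \(g_j(z/\sqrt n)\) with distinct indices.

We treat the general and the symmetric case together, using the following notation.
\[
\begin{array}{l|c|c|c|c}
&\theta&q&\Lambda&R(x)=\sum_{k\in\Lambda}x^k/k!\\ \hline
\text{general}&\delta_*&3&\{3,4,5,\ldots\}&e^x-1-x-x^2/2\\
\text{symmetric}&\ds&4&\{4,6,8,\ldots\}&\cosh x-1-x^2/2
\end{array}
\]
A vector is \emph{admissible} if it is standardized, has finite \(\chi^2\) distance and, in the second case, is symmetric. For such a vector \(F_Y-1\) contains only degrees in \(\Lambda\). The norm and scalar product of \(L^2(\R,\varphi(s)\,ds)\) are written \(\|\cdot\|_\varphi\) and \(\langle\cdot,\cdot\rangle\).

\begin{lem}\label{lem_cf}
For \(K,v_0>0\) there is \(c>0\) such that \(|\E e^{ivY}|\le1-c\) for all real \(v\) with \(|v|\ge v_0\) and all real random variables \(Y\) with \(\chi(Y,\N)\le K\).
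\end{lem}
\begin{proof}
Choose \(\alpha\) with \(|\E e^{ivY}|=\E\cos(vY-\alpha)\), and let \(A=\{s:\cos(vs-\alpha)>1-\varepsilon\}\). If \(s\) is standard normal, then \(vs\) modulo \(2\pi\) has a density bounded in terms of \(v_0\). Hence \(\int_A\varphi\le1/(4+4K^2)\) for some \(\varepsilon=\varepsilon(K,v_0)>0\). The Cauchy inequality gives \(\mathbb P(Y\in A)\le1/2\), so we may take \(c=\varepsilon/2\).
\end{proof}

\subsection{The subgaussian condition and the two thresholds}
For \(t>0\) and \(x=t^2\) define
\[
h(x)=\frac{(e^{x/2}-1)^2}{R(x)},\qquad c_t=\frac{e^{x/2}-1}{R(x)},\qquad
f_t(s)=1+c_t\sum_{k\in\Lambda}\frac{t^k}{k!}H_k(s).
\]
The function \(h\) comes from \citet{zach}, where its minimum is evaluated as \(0.96116\ldots\) in the general case and \(1.97044\ldots\) in the symmetric case. It tends to infinity as \(x\to0\). As \(x\to\infty\) it tends to \(1\) and to \(2\), respectively.

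The signed density \(f_t\varphi\) has mass one, mean zero and second moment one. Moreover,
\begin{equation}\label{ft}
\int e^{ts}f_t(s)\varphi(s)\,ds=e^{t^2},\qquad\|f_t-1\|_\varphi^2=h(t^2).
\end{equation}

\begin{lem}\label{lem_proj}
If \(Y\) is real and admissible and \(\E e^{tY}\ge e^{t^2}\) for some \(t>0\), then
\[
\chi^2(Y,\N)\ge h(t^2)+\|\min(f_t,0)\|_\varphi^2.
\]
\end{lem}
\begin{proof}
Let \(f\varphi\) be the density of \(Y\). Then \(\langle f-1,f_t-1\rangle=c_t(F_Y(t)-1)\ge h(t^2)\), and therefore \(\|f-f_t\|_\varphi^2\le\chi^2(Y,\N)-h(t^2)\). Since \(f\ge0\), we have \(|f-f_t|\ge|\min(f_t,0)|\).
\end{proof}

Let \(\mathcal K_\delta\) be the set of those \(f\) for which \(f\varphi\) is the density of a real admissible variable with \(\chi^2\) distance at most \(\delta\). This set is closed, convex and bounded in \(L^2(\varphi)\), hence weakly compact. The map \((f,t)\mapsto\int e^{ts}f(s)\varphi(s)\,ds\) is continuous on \(\mathcal K_\delta\times\R\) for the weak topology, because \(e^{ts}\) depends continuously on \(t\) in the norm of \(L^2(\varphi)\).

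\begin{proof}[Proof of Theorem \ref{thm_sharp}]
The numerical bounds for \(\delta_*\) are proved in Appendix~\ref{app}.

Consider the symmetric case. Lemma~\ref{lem_proj} gives \(\ds\ge\inf h\). By \eqref{ft}, equality follows if \(f_t\ge0\) at a point \(x=t^2\) where \(h\) is minimal. The inequality \(h(x)>2\) is equivalent to
\[
\frac{2e^{x/2}+e^{-x}-3}{x^2}=\int_0^1(1-\tau)\Bigl(\tfrac12e^{\tau x/2}+e^{-\tau x}\Bigr)d\tau<1 .
\]
The integral is convex in \(x\). It equals \(3/4\) at \(0\), is less than \(0.86\) at \(5\), and exceeds \(1\) at \(6\). So \(h\) attains its minimum at some \(x>5\), where \(h(x)<2\) and thus \(2/c_t>e^{x/2}-1\). With \(y=t|s|\) we obtain
\[
\begin{split}
\frac{2f_t(s)}{c_t}&=\frac2{c_t}+2e^{-x/2}\cosh y-2-y^2+x\\
&\ge e^{x/2}+e^{y-x/2}-y^2+2\ge2e^{y/2}-y^2+2.
\end{split}
\]
The last expression is positive for \(y\le5\), since \(2e^{y/2}\ge e^2y^2/8\ge0.923y^2\). It is increasing for \(y\ge5\). Hence \(f_t>0\) and \(\ds=\min h\).

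Next we show that the infimum defining \(\theta\) is attained in both cases. Take a minimizing sequence \(Y_k\) violating \eqref{subg} at points \(t_k\). After changing signs we may assume \(t_k>0\). We have \(h(t_k^2)\le\chi^2(Y_k,\N)\to\theta\), while \(\delta_*<1\) and \(\ds<2\). So the \(t_k\) stay in a compact subset of \((0,\infty)\). Weak compactness yields an admissible \(Y\) and \(t>0\) with \(\chi^2(Y,\N)=\theta\) and \(\E e^{tY}\ge e^{t^2}\).

For independent copies of \(Y\), inequality \eqref{point} applied to \(F_{S_n}-1\) at \(t\sqrt n\) gives
\begin{equation}\label{lower}
\chi(S_n,\N)\ge\bigl(e^{-t^2}\E e^{tY}\bigr)^n-e^{-nt^2/2}.
\end{equation}
Thus \(\liminf\chi^2(S_n,\N)\ge1\).

Now let \(\delta>\theta\). There is a symmetric standardized \(Y'\) with a bounded, compactly supported density and \(\E e^{tY'}>e^{t^2}\): it suffices to place mass of order \(A^{-2}\) near \(\pm A\) for large \(A\). Mix the law of \(Y\) with a small proportion of that of \(Y'\). The distance stays below \(\delta\), and the base of the power in \eqref{lower} becomes larger than one.

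Finally, appending independent standard normal coordinates changes none of the distances. This gives the examples in dimension \(d\).
\end{proof}

Below the threshold, condition \eqref{subg} holds in a uniform way that extends to complex arguments.

\begin{lem}\label{lem_gap}
Let \(\delta<\theta\) and \(0<a<b\). There is \(\kappa_0=\kappa_0(\delta,a,b)<1\) such that any admissible vectors \(X_1,\ldots,X_n\) in \(\R^d\) with \(\Delta_n^2\le\delta\) satisfy
\[
e^{-|w|^2/2}\,\frac1n\sum_{j=1}^n|F_j(w)|\le\kappa_0\qquad(w\in\CC^d,\ a\le|w|^2\le b).
\]
\end{lem}
\begin{proof}
Write \(w=u+iv\), and let \(\eta>0\) satisfy \(\eta^2\le\min(1,a/2)\).

Suppose first that \(|u|<\eta\), so that \(|v|^2\ge a/2\). At least half of the indices satisfy \(\chi(X_j,\N)\le3\). For them Lemma~\ref{lem_cf}, applied to \(v\cdot X_j/|v|\), gives \(|\E e^{iv\cdot X_j}|\le1-c\) with \(c=c(a)>0\). For every \(j\) the Cauchy inequality gives
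\[
\E|e^{u\cdot X_j}-1|\le C\bigl(1+\chi(X_j,\N)\bigr)|u|
\]
with an absolute \(C\). By the equality in \eqref{laplace}, the quantity to be estimated is at most \(1-c/2+3C\eta\). Fix \(\eta=\eta(a)\) so that this is less than one.

Suppose now that \(|u|\ge\eta\). Let the law of \(Y\) be the average of the laws of \(u\cdot X_j/|u|\). Then \(Y\) is admissible, and \(\chi(Y,\N)\le\Delta_n\) by the triangle inequality. By \eqref{laplace}, our quantity is at most
\[
e^{-|u|^2}\E e^{|u|Y}\le\max\Bigl\{e^{-t^2}\!\int e^{ts}f(s)\varphi(s)\,ds:\ f\in\mathcal K_\delta,\ \eta\le t\le\sqrt b\Bigr\}.
\]
This maximum is attained, and so it is less than one by the definition of \(\theta\).
\end{proof}

\subsection{Homogeneous parts of a long product}
Integrating the bound of Lemma~\ref{lem_gap} over \(\CC^d\) would produce a volume factor that depends on \(d\). We avoid it with two lemmas. In both, \(Z\) is a random vector with law \(\mu\).

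\begin{lem}\label{lem_transport}
Every nonzero polynomial \(P\) on \(\CC^d\) satisfies
\[
\log\|P\|^2\le\E\sup_{y\in\CC^d}\bigl(\log|P(Z+y)|^2-|y|^2\bigr).
\]
\end{lem}
\begin{proof}
The probability measure \(d\nu=|P|^2\|P\|^{-2}d\mu\) has finite relative entropy
\[
D=\int\log|P|^2\,d\nu-\log\|P\|^2
\]
with respect to \(\mu\). The inequality of \citet{tal} states that the squared quadratic Wasserstein distance from a Gaussian law with covariance \(\sigma^2I\) is at most \(2\sigma^2\) times the relative entropy. On \(\R^{2d}\) the measure \(\mu\) has \(\sigma^2=1/2\). So there is a coupling of \(Z\) with a vector \(W\) of law \(\nu\) such that \(\E|W-Z|^2\le D\). Hence
\[
\log\|P\|^2\le\E\bigl(\log|P(W)|^2-|W-Z|^2\bigr).\qedhere
\]
\end{proof}

The vector \(Z/\sqrt n\) has length about \(\sqrt{d/n}\), which may be large. Nevertheless, shifting an entire function by it has little effect.

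\begin{lem}\label{lem_shift}
Let \(F\) be entire on \(\CC^d\) with \(\|F\|<\infty\). For \(r>0\) and \(n\ge32\),
\[
\E\sup_{\substack{w\in\CC^d,\ |w|\le r\\ \zeta\in\CC,\ |\zeta|\le2}}\bigl|F(w+\zeta Z/\sqrt n)-F(w)\bigr|\le\frac{6e^{r^2}\|F\|}{\sqrt n}.
\]
\end{lem}
\begin{proof}
The function \(U(w,z)=F((w+z)/\sqrt2)\) on \(\CC^{2d}\) has norm \(\|F\|\). Let \(U_k\) be its part of degree \(k\) in \(z\). By orthogonality, \(\E\|U_k(\cdot,Z)\|^2\le\|F\|^2\). We have
\[
F(w+\zeta Z/\sqrt n)-F(w)=\sum_{k\ge1}\bigl(\zeta\sqrt{2/n}\bigr)^kU_k(\sqrt2w,Z),
\]
and \(|U_k(\sqrt2w,Z)|\le e^{r^2}\|U_k(\cdot,Z)\|\) by \eqref{point}. The expectation in the lemma is therefore at most \(e^{r^2}\|F\|\sum_{k\ge1}(8/n)^{k/2}\). For \(n\ge32\) the series is at most \(6/\sqrt n\).
\end{proof}

\begin{prop}\label{prop_key}
Let \(n\ge32\), let \(F_1,\ldots,F_n\) be entire functions on \(\CC^d\) of finite norm, and put \(F(z)=\prod_jF_j(z/\sqrt n)\). For \(m\ge1\) and \(r=\sqrt{m/n}\),
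\[
\|F^{[m]}\|^{1/n}\le e^{-r^2/2}\max_{|w|=r}\frac1n\sum_{j=1}^n|F_j(w)|+\frac{6e^{r^2/2}}{\sqrt n}\cdot\frac1n\sum_{j=1}^n\|F_j\|.
\]
\end{prop}
\begin{proof}
We may assume that \(P=F^{[m]}\) is nonzero. Let \(A\) denote the maximum in the statement. By subharmonicity it is also the maximum over \(|w|\le r\). Let \(\varepsilon(Z)\) be the average over \(j\) of the suprema in Lemma~\ref{lem_shift} for the functions \(F_j\).

Fix \(y\in\CC^d\) and put \(\lambda=r/\max(|y|,r/2)\). If \(|\zeta|=\lambda\), then \(|\zeta|\le2\) and \(|\zeta y|\le r\). Cauchy's coefficient estimate and the inequality of arithmetic and geometric means give
\[
|P(Z+\sqrt n\,y)|\le\lambda^{-m}\max_{|\zeta|=\lambda}\prod_{j=1}^n\bigl|F_j(\zeta y+\zeta Z/\sqrt n)\bigr|
\le\lambda^{-m}\bigl(A+\varepsilon(Z)\bigr)^n.
\]
We claim that \(\lambda^{-2m}e^{-n|y|^2}\le e^{-m}\). If \(|y|<r/2\), the left side is at most \(4^{-m}\). Otherwise it equals \((\tau e^{-\tau})^m\) with \(\tau=|y|^2/r^2\), and \(\tau e^{-\tau}\le e^{-1}\).

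Lemma~\ref{lem_transport} and Jensen's inequality now yield
\[
\log\|P\|^2\le-m+2n\,\E\log\bigl(A+\varepsilon(Z)\bigr)\le-m+2n\log\bigl(A+\E\varepsilon(Z)\bigr).
\]
It remains to bound \(\E\varepsilon(Z)\) by Lemma~\ref{lem_shift}.
\end{proof}

\subsection{Sums of random vectors below the threshold}
\begin{proof}[Proof of Theorem \ref{thm_main}]
Write \(\Delta=\Delta_n\). All constants below depend only on \(\delta\). We shall prove that the function \(Q\) of \eqref{split} satisfies
\begin{equation}\label{goal}
\|Q\|^2\le C\Delta^4n^{4-2q}.
\end{equation}
Let us first see why this suffices. Put \(\bar g=n^{-1}\sum_jg_j\). Then \(\|\bar g\|\le\Delta\) and \(L^{[k]}=n^{1-k/2}\bar g^{[k]}\). The function \(Q\) has no terms of degree below \(2q\), and \(2n^{2-2q}\le n^{2-q}\). Consequently
\[
\begin{split}
\chi^2(S_n,\N)&\le\sum_{q\le k<2q}\|L^{[k]}\|^2+2\sum_{k\ge2q}\|L^{[k]}\|^2+2\|Q\|^2\\
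&\le n^{2-q}\Delta^2+2\|Q\|^2,
\end{split}
\]
and \eqref{goal} gives the theorem.

\emph{A majorant in one variable.} For \(w\in\CC\) put
\[
\tilde g_j(w)=\sum_{k\in\Lambda}\|g_j^{[k]}\|\frac{w^k}{\sqrt{k!}},\qquad G(w)=\frac1n\sum_{j=1}^n|\tilde g_j(w)|.
\]
Since \(\|\tilde g_j\|=\chi(X_j,\N)\), the inequalities of Cauchy and Minkowski give
\begin{equation}\label{G}
G(w)^2\le\Delta^2R(|w|^2),\qquad\int_\CC G^2\,d\mu\le\Delta^2.
\end{equation}
Form \(\widetilde Q\) from the \(\tilde g_j\) as \(Q\) was formed from the \(g_j\). By \eqref{bomb} and the triangle inequality, \(\|Q^{[m]}\|\le\|\widetilde Q^{[m]}\|\) for every \(m\). Also, with \(G=G(w)\),
\[
|\widetilde Q(\sqrt n\,w)|\le(1+G)^n-1-nG\le n^2G^2(1+G)^{n-2}.
\]
Put \(\rho_\delta(x)=\bigl(1+\sqrt{\delta R(x)}\bigr)^2e^{-x}\), and let \(\Gamma_m\) have density \(x^me^{-x}/m!\) on \((0,\infty)\). For a Borel set \(E\subset[0,\infty)\), integrating \(|\widetilde Q|^2\) against \(\mu\) over \(\{|z|^2/n\in E\}\) gives
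\begin{equation}\label{annuli}
\sum_m\|Q^{[m]}\|^2\,\mathbb P(\Gamma_m/n\in E)\le n^5\int_{|w|^2\in E}G^4e^{-|w|^2}\rho_{\Delta^2}(|w|^2)^{n-2}\,d\mu(w).
\end{equation}

Since \(R(x)=O(x^3)\) at zero, there is \(a>0\) with \(\rho_\delta(x)\le e^{-x/2}\) on \([0,2a]\). By \eqref{G}, the set \(E=[0,2a]\) contributes to the right side of \eqref{annuli} at most
\[
n^5\Delta^4\int_0^{2a}R(x)^2e^{-nx/2}\,dx\le Cn^5\Delta^4\int_0^\infty x^{2q}e^{-nx/2}\,dx\le C\Delta^4n^{4-2q}.
\]
By \eqref{G} and \(R(x)\le e^x\), a set on which \(\rho_{\Delta^2}\le\kappa\) contributes at most \(n^5\kappa^{n-2}\Delta^4\). For fixed \(\kappa<1\) this is again \(O(\Delta^4n^{4-2q})\).

\emph{The case \(\Delta\le1/2\).} Comparison of Taylor coefficients shows that \(R(x)\le2(e^{x/2}-1)^2\). So \(\rho_{1/4}<1\) on \((0,\infty)\), and its limit at infinity is at most \(1/4\). Thus \(\sup_{x\ge2a}\rho_{1/4}(x)<1\), and \eqref{annuli} with \(E=[0,\infty)\) proves \eqref{goal}.

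\emph{The case \(\Delta>1/2\).} By \eqref{crude} we have \(\|Q\|\le(1+\Delta)^n+1+\Delta\), so we may assume that \(n\) is large. The limit of \(\rho_\delta\) at infinity is \(\delta\) in the general case and \(\delta/2\) in the symmetric case. It is less than one by Theorem~\ref{thm_sharp}. Choose \(b>4a\) with \(\sup_{x\ge b/2}\rho_\delta(x)<1\), and take \(E=[0,2a]\cup[b/2,\infty)\).

The variable \(\Gamma_m\) has mean and variance \(m+1\). For \(m\ge6\), the inequalities of Markov and Chebyshev show that \(\mathbb P(\Gamma_m\le2m)\) and \(\mathbb P(\Gamma_m\ge m/2)\) both exceed \(1/3\). Hence \eqref{annuli} gives
\[
\sum_{m\le an}\|Q^{[m]}\|^2+\sum_{m\ge bn}\|Q^{[m]}\|^2\le C\Delta^4n^{4-2q}.
\]
For \(an<m<bn\), Proposition~\ref{prop_key} and Lemma~\ref{lem_gap} give
\[
\|Q^{[m]}\|\le\|F_{S_n}^{[m]}\|+\|L^{[m]}\|\le\Bigl(\kappa_0+\frac{6e^{b/2}(1+\Delta)}{\sqrt n}\Bigr)^n+\Delta\,n^{1-an/2}.
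\]
There are fewer than \(bn\) such degrees, so their total contribution is exponentially small in \(n\). Since \(\Delta>1/2\), estimate \eqref{goal} follows.
\end{proof}

\subsection{Sums of random variables without a smallness assumption}
In this section \(d=1\). We use the case of order two of the R\'enyi entropy power inequality.

\begin{thm}[\citealp{bc}]\label{thm_epi}
For a real random variable \(Y\) with a square integrable density \(p\), let \(V(Y)=\bigl(\int p^2\bigr)^{-2}\). Independent variables of this kind satisfy
\[
V(Y_1+\cdots+Y_n)\ge\frac2e\sum_{j=1}^nV(Y_j).
\]
\end{thm}

We also need a Taylor estimate expressed through the logarithm of the distance.

\begin{lem}\label{lem_local}
Let \(Y\) be real and standardized, with \(\ell=\sqrt{1+\log(1+\chi^2(Y,\N))}\) finite. There is an absolute constant \(C\) such that \(|\E Y^3|\le C\ell\) and
\[
\Bigl|F_Y(w)-1-\frac{\E Y^3}{6}w^3\Bigr|\le C\ell^2|w|^4e^{3\ell|w|}\qquad(|w|\le1).
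\]
\end{lem}
\begin{proof}
The Cauchy inequality gives \(\E e^{Y^2/8}\le2^{1/4}e^{(\ell^2-1)/2}\le e^{\ell^2/2}\). On the event \(|Y|>3\ell\) we have
\[
Y^4e^{|Y|}\le Ce^{Y^2/16}\le Ce^{-9\ell^2/16}e^{Y^2/8}.
\]
On its complement \(Y^4\le9\ell^2Y^2\). Hence \(\E Y^4e^{|wY|}\le C\ell^2e^{3\ell|w|}\). In particular \((\E Y^3)^2\le\E Y^4\le C\ell^2\). By Taylor's formula,
\[
\E e^{wY}=1+\frac{w^2}{2}+\frac{\E Y^3}{6}w^3+O\bigl(\ell^2|w|^4e^{3\ell|w|}\bigr).
\]
Multiplication by \(e^{-w^2/2}\) finishes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_crit}]
Constants now depend only on \(M\). Put \(F=F_{S_n}\) and
\[
\psi_j(w)=|F_j(w)|e^{-|w|^2/2},\qquad\Psi(z)=|F(z)|e^{-|z|^2/2}=\prod_{j=1}^n\psi_j(z/\sqrt n).
\]
Write \(z=u+iv\) and \(dA=du\,dv\). By \eqref{laplace}, \(\Psi(z)\le\Psi(u)\) and \(T_n=\int_{t^2>4\log n}\Psi(t)^2dt\).

For real \(t\), the submean inequality for \(\zeta\mapsto|F(t+\zeta)e^{-t\zeta-t^2/2}|^2\), with weight \(e^{-|\zeta|^2}\), gives
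\[
(1-e^{-1})\Psi(t)^2\le\frac1\pi\int_{|z-t|<1}\Psi^2\,dA.
\]
Therefore, for every Borel set \(E\subset\R\),
\begin{equation}\label{trace}
\int_E\Psi(t)^2dt\le\frac4\pi\int_{\operatorname{dist}(z,E)<1}\Psi^2\,dA.
\end{equation}
Together with \eqref{crude}, this shows that \(\chi^2(S_n,\N)\) and \(T_n\) are at most \(4e^{Mn}\).

Let \(\ell_j\) correspond to \(X_j\) as in Lemma~\ref{lem_local}. Then \(\sum_j\ell_j^2\le(1+M)n\), and so \(|\E S_n^3|\le Cn^{-3/2}\sum_j\ell_j\le Cn^{-1/2}\). All quantities in the theorem are thus bounded for bounded \(n\), and we may assume that \(n\) is large.

\emph{The central disc.} For \(|w|\le1\) and \(\xi=\ell_j|w|\), Lemma~\ref{lem_local} gives
\[
|g_j(w)|\le C\ell_j|w|^3e^{4\xi}\le C|w|\,\xi^2e^{4\xi}.
\]
The supremum of \(\xi^{-2}\log(1+\varepsilon\xi^2e^{4\xi})\) over \(\xi>0\) tends to zero with \(\varepsilon\). Indeed, for \(\varepsilon\le1\le K\) the function is at most \(\varepsilon e^{4K}\) when \(\xi\le K\), and it is \(O(1/K)\) when \(\xi>K\). So there is \(r=r(M)\in(0,1/2]\) such that
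\[
\log(1+|g_j(w)|)\le\frac{\ell_j^2|w|^2}{4(1+M)}\qquad(|w|\le2r).
\]
It follows that
\begin{equation}\label{disc}
\prod_{j=1}^n\bigl(1+|g_j(z/\sqrt n)|\bigr)\le e^{|z|^2/4},\qquad\Psi(z)\le e^{-|z|^2/4}\qquad(|z|\le2r\sqrt n).
\end{equation}
In \eqref{split}, \(|Q(z)|\) is at most \(\bigl(\sum_j|g_j(z/\sqrt n)|\bigr)^2\) times the product in \eqref{disc}. Using Lemma~\ref{lem_local} and \(\ell_j\le C\sqrt n\), we obtain on the same disc
\[
\Bigl|F(z)-1-\frac{\E S_n^3}{6}z^3\Bigr|\le\frac Cn\,|z|^4e^{C|z|+|z|^2/4}.
\]
The remainder on the left contains only powers \(z^k\) with \(k\ge4\). So it is orthogonal to \(1\) and \(z^3\) on every disc centred at zero. Integration of \(|F|^2\) over \(|z|\le r\sqrt n\) now gives
\begin{equation}\label{reduction}
\chi^2(S_n,\N)=\frac{(\E S_n^3)^2}{6}+I+O(n^{-2}),\qquad I=\frac1\pi\int_{|z|>r\sqrt n}\Psi^2\,dA.
\end{equation}

\emph{Lower bound for \(I\).} Use \eqref{trace} for \(|t|>r\sqrt n+1\), and \eqref{disc} for the remaining \(t\) with \(t^2>4\log n\). This gives \(T_n\le4I+Cn^{-2}\).

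\emph{Upper bound for \(I\).} By H\"older's inequality,
\[
\frac1\pi\int_\CC\Psi^{2/n}\,dA\le n\prod_{j=1}^n\|F_j\|^{2/n}\le ne^M.
\]
Since \(2-2/n\ge1\), the set \(\{\Psi\le n^{-3}\}\) contributes at most \(e^Mn^{-2}\) to \(I\).

For large \(n\) this set contains every \(z\) with \(|z|>r\sqrt n\) and \(u^2\le4\log n\). To see this, note that such a point has \(|v|\ge r\sqrt n/2\). At least half of the indices satisfy \(1+\chi^2(X_j,\N)\le e^{2M}\). For them Lemma~\ref{lem_cf} gives, as in the proof of Lemma~\ref{lem_gap},
\[
|\E e^{zX_j/\sqrt n}|\le1-c+\frac{C|u|}{\sqrt n}\le1-\frac c2\le\Bigl(1-\frac c2\Bigr)\E e^{uX_j/\sqrt n}.
\]
As \(\Psi(u)\le1\) by \eqref{disc}, we get \(\Psi(z)\le(1-c/2)^{n/2}\le n^{-3}\).

It remains to integrate over the vertical lines with \(u^2>4\log n\) and \(\Psi(u)>n^{-3}\). Fix such a \(u\) and put \(\tau=u/\sqrt n\). Let \(p_j\) be the density of \(X_j\), and let \(Y_j\) be independent with densities \(\tilde p_j(s)=p_j(s)e^{\tau s}/\E e^{\tau X_j}\). Since \(\varphi(s)e^{2\tau s}\le e^{2\tau^2}/\sqrt{2\pi}\),
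\[
\int\tilde p_j^{\,2}\le\frac{1+\chi^2(X_j,\N)}{\sqrt{2\pi}\,\psi_j(\tau)^2}.
\]
Let \(\tilde p\) be the density of \(Y=(Y_1+\cdots+Y_n)/\sqrt n\). By Theorem~\ref{thm_epi} and the inequality of the means, \(V(Y)\ge(2/e)\prod_jV(Y_j)^{1/n}\). Therefore
\[
\int\tilde p^{\,2}\le\sqrt{\frac{e}{4\pi}}\;e^M\,\Psi(u)^{-2/n}.
\]
We have \(\Psi(u+iv)=\Psi(u)|\E e^{ivY}|\), so Plancherel's formula gives
\[
\frac1\pi\int_\R\Psi(u+iv)^2dv=2\Psi(u)^2\!\int\tilde p^{\,2}\le\sqrt{\frac e\pi}\;e^Mn^{6/n}\,\Psi(u)^2\le9e^M\Psi(u)^2.
\]
Hence \(I\le9e^MT_n+e^Mn^{-2}\). Both bounds of the theorem now follow from \eqref{reduction}.
\end{proof}

\appendix
\section{Appendix: Numerical bounds for \(\delta_*\)}\label{app}
Here \(R(x)=e^x-1-x-x^2/2\) and \(x=t^2\). The generating function of the Hermite polynomials gives
\[
f_t(s)=B\bigl(\beta^2-(s+1/t)^2\bigr)+c_te^{ts-x/2},\qquad B=\frac{c_tx}{2},\quad\beta=\sqrt{\frac1B+1-\frac1x}.
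\]
The quadratic part vanishes at \(-\alpha\), where \(\alpha=\beta+1/t\). Define \(\omega(s)=0\) for \(s\ge-\alpha\) and
\[
\omega(-\alpha-\tau)=B\tau(2\beta+\tau)\qquad(\tau>0).
\]
Then \(f_t+\omega=c_te^{ts-x/2}\) on \((-\infty,-\alpha)\).

The integrals we need reduce to \(J_k=\int_0^\infty\tau^k\varphi(\alpha+\tau)\,d\tau\). These are computed from the normal tail \(J_0\) by \(J_1=\varphi(\alpha)-\alpha J_0\) and \(J_{k+1}=kJ_{k-1}-\alpha J_k\). In particular,
\begin{equation}\label{omega}
\|\omega\|_\varphi^2=B^2\bigl(4\beta^2J_2+4\beta J_3+J_4\bigr).
\end{equation}

\begin{lem}
We have \(\delta_*>0.9614\).
\end{lem}
\begin{proof}
For \(3/4<\delta<1\), the coefficients of
\[
(e^{x/2}-1)^2-\delta R(x)=\frac{x^2}4+\sum_{k\ge3}\bigl(1-\delta-2^{1-k}\bigr)\frac{x^k}{k!}
\]
change sign twice, and the function is positive near zero and near infinity. By Descartes' rule of signs, \(\{h<\delta\}\) is an interval. To six decimal places,
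\[
\begin{array}{c|cccccc}
x&5.25&5.45&5.50&5.55&5.60&5.70\\ \hline
h(x)&0.961428&0.961167&0.961176&0.961213&0.961276&0.961473
\end{array}
\]
Hence \(h\ge0.96142\) outside \([5.25,5.70]\). These values and \(\min h=0.96116\ldots\) also give the second column of Table~\ref{tab}.

The function \(1/(2B)=R(x)/(x(e^{x/2}-1))\) is increasing, because the ratios of the Taylor coefficients of its numerator and denominator increase. So \(B\) decreases and \(\beta\) increases. On an interval \([x_1,x_2]\) we thus have
\[
B\ge B(x_2),\qquad\beta\ge\beta(x_1),\qquad\alpha\le\beta(x_2)+x_1^{-1/2}.
\]
The \(J_k\) decrease in \(\alpha\), so \eqref{omega} gives the last column of the table.

\begin{table}[ht]
\centering
\begin{tabular}{|c|c|c|c|c|c|}
\hline
\(x\)&\(h\ge\)&\(B\ge\)&\(\beta\ge\)&\(\alpha\le\)&\(\|\omega\|_\varphi^2\ge\)\\ \hline
\([5.25,5.45]\)&0.96116&0.1837&2.425&2.939&0.00027\\
\([5.45,5.50]\)&0.96116&0.1805&2.501&2.950&0.00026\\
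\([5.50,5.55]\)&0.96117&0.1773&2.521&2.968&0.00024\\
\([5.55,5.60]\)&0.96121&0.1742&2.541&2.986&0.00022\\
\([5.60,5.70]\)&0.96127&0.1682&2.561&3.025&0.00018\\ \hline
\end{tabular}
\caption{Bounds valid on the whole of each interval.}\label{tab}
\end{table}

For these \(x\) and for \(s<-\alpha\) we have \(c_te^{ts-x/2}<10^{-5}\). Hence \(\|\min(f_t,0)\|_\varphi\ge\|\omega\|_\varphi-10^{-5}\), and in every row
\[
h(x)+\|\min(f_t,0)\|_\varphi^2\ge0.96141-10^{-6}.
\]
Lemma~\ref{lem_proj}, applied to \(Y\) or to \(-Y\), completes the proof.
\end{proof}

\begin{lem}
We have \(\delta_*<0.9615\).
\end{lem}
\begin{proof}
Take \(x=5.5\). Then \(B=0.180516\ldots\), \(\beta=2.52147\ldots\), \(\alpha=2.94787\ldots\), and
\[
h(x)<0.961177,\qquad\|\omega\|_\varphi^2<0.000274.
\]
We correct \(f_t+\omega\) so as to restore the moments and the Laplace transform at \(t\). The functions
\[
e_0=1,\qquad e_1=s,\qquad e_2=\frac{s^2-1}{\sqrt2},\qquad e_3=\frac{f_t-1}{\sqrt{h(x)}}
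\]
are orthonormal in \(L^2(\varphi)\), and they span the same space as \(1,s,s^2,e^{ts}\). To five decimal places, the vector \(y=(\langle\omega,e_i\rangle)_{i=0}^3\) is
\[
(0.00046,\ -0.00162,\ 0.00374,\ -0.00075),
\]
so \(|y|^2<1.8\cdot10^{-5}\).

Let \(\Sigma\) be the Gram matrix of the restrictions of the \(e_i\) to \([-2.5,\infty)\). For \(s\le-2.5\) we have \(|f_t-1|\le Bs^2\), and thus \(\sum_ie_i^2\le1.5+0.54s^4\). The integral of this bound against \(\varphi\) over \((-\infty,-2.5)\) is less than \(1/4\). Hence all eigenvalues of \(\Sigma\) are at least \(3/4\). Put
\[
\lambda=\Sigma^{-1}y,\qquad\sigma=\mathbf 1_{[-2.5,\infty)}\sum_{i=0}^3\lambda_ie_i,\qquad f=f_t+\omega-\sigma.
\]
Then \(\omega-\sigma\) is orthogonal to every \(e_i\). Moreover, \(|\lambda|<0.006\) and \(\|\sigma\|_\varphi^2=y\cdot\Sigma^{-1}y<0.000024\).

Let us check that \(f\ge0\). For \(s<-2.5\) this follows from the definition of \(\omega\). On \([-2.5,2]\) the quadratic part of \(f_t\) exceeds \(0.08\). For \(s\ge2\), bounding the exponential term below by its second Taylor polynomial at \(2\) gives \(f_t\ge\frac12+(s-2)^2\). On both of these ranges
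\[
|\sigma|\le0.006\Bigl(\sum_ie_i^2\Bigr)^{1/2}\le0.014+0.005s^2+0.007f_t<f_t.
\]

By \eqref{ft}, \(f\varphi\) is therefore the density of a standardized variable \(Y\) with \(\E e^{tY}=e^{t^2}\). The supports of \(\omega\) and \(\sigma\) are disjoint, so
\[
\delta_*\le\chi^2(Y,\N)=h(x)+\|\omega\|_\varphi^2+\|\sigma\|_\varphi^2<0.961475.\qedhere
\]
\end{proof}

\end{document}
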